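# Robust Structural Design with Obstacles: Exact Semidefinite Forms and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski gave three equivalent semidefinite forms of truss and shape design in two situations: finitely many loads with obstacles, and an ellipsoid of loads without obstacles. We treat an ellipsoid and obstacles together. The ellipsoid is centered and has dimension $k$. The obstacles are $q$ linear inequalities that admit the zero displacement.

All three forms extend exactly to $q\le2$, and to gapless obstacles whose normals span a space of dimension at most four. For $k\le2$ they also extend to any number of gapless obstacles, provided every admissible stiffness matrix is positive definite; here we have no bound on the size of the program.

The thresholds are sharp. The epigraph of the worst-case compliance is semidefinite representable for all data with given $(k,q)$ if and only if $k=1$ or $q\le2$. For gapless obstacles the condition is $k=1$ or $q\le4$.

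## 1 Robust design with obstacles: the setting

Consider an elastic construction with displacements $w\in\mathbf R^M$. Its design is a tuple $t=(t_1,\dots,t_N)$ of symmetric matrices of orders $D_1,\dots,D_N$, and its stiffness matrix is
$$A(t)=\sum_{l=1}^N\sum_{i=1}^S b_{li}t_lb_{li}^T .$$
In a truss, $D_l=S=1$ and $t_l$ is the volume of a bar. In shape design, $t_l$ is the rigidity tensor of a finite element. We identify symmetric matrices with quadratic forms and write $G[x]=x^TGx$.

**The standard case.** We keep the assumptions of [1] and add that the undeformed state is admissible.

- **S.1.** The admissible designs form the set
$$T=\Big\{t:\ t_l\succeq0,\ \ \underline\rho_l\le\operatorname{Tr}t_l\le\overline\rho_l,\ \ \sum_l\operatorname{Tr}t_l\le v\Big\},$$
where $0\le\underline\rho_l<\overline\rho_l<\infty$ and $\sum_l\underline\rho_l<v$.
- **S.2.** $\sum_{l,i}b_{li}b_{li}^T\succ0$.
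- **S.3.** The admissible displacements form the set $W=\{w:Rw\le r\}$. The system has $q$ rows, is strictly feasible, and has $r\ge0$. The obstacles are *gapless* if $r=0$.
- **S.4.** The loads are $Qu$ with $|u|\le1$, where $Q$ is an $M\times k$ matrix of rank $k\ge1$.

The problem is
$$(P_{\rm ini})\qquad \min_{t\in T}c(t),\qquad c(t)=\sup_{|u|\le1,\ w\in W}\big(2u^TQ^Tw-A(t)[w]\big).$$
Put $\mathcal E=\{(t,s):t\in T,\ c(t)\le s\}$. A set is *semidefinite representable* (SDR) if it is a projection of the solution set of a finite system of linear matrix inequalities (LMIs). By an exact semidefinite form of $(P_{\rm ini})$ we mean such a representation of $\mathcal E$.

**The loads and the obstacles in earlier work.** The robust model comes from [2]. In [1], the obstacle-free robust problem and the multi-load problem with obstacles each receive a displacement form $(P)$, a dual form $(D)$ and a force form $(P^+)$. Theorem 4.1 there proves that $(P)$ and $(P^+)$ are equivalent. This covers $q=0$. It also covers $k=1$, where only the two loads $\pm Q$ matter.

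Later convex formulations with contact [3, 4, 5] concern finitely many loads. Two-stage robust quadratic problems have exact copositive reformulations under suitable assumptions [6], but these are not semidefinite programs. We know of no earlier exact semidefinite treatment of $(P_{\rm ini})$ with $k\ge2$ and obstacles.

Sections 2–4 establish the three forms in the following cases:

- **I.** $q\le2$, with arbitrary $k$ and arbitrary gaps.
- **II.** $r=0$ and $\operatorname{rank}R\le4$, with arbitrary $k$ and $q$.
- **III.** $r=0$, $k\le2$, and $A(t)\succ0$ for all $t\in T$, with arbitrary $R$.

Case III includes every truss with positive lower bounds on its bar volumes, gapless obstacles and a plane ellipse of loads. Section 5 gives three small constructions for which $\mathcal E$ is not SDR, and deduces the classification stated in the abstract. Section 6 discusses sizes and the remaining open cases.

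## 2 Semidefinite reformulation of $(P_{\rm ini})$

**Notation and tools.** A form is *copositive* if it is nonnegative on the nonnegative orthant. We use two classical results.

- *Diananda's theorem* [7]. A copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.
- *The S-lemma* [8]. Suppose the form $G_1$ takes a positive value and $G_0[x]\ge0$ whenever $G_1[x]\ge0$. Then $G_0-\nu G_1\succeq0$ for some $\nu\ge0$.

We record two elementary facts. First, $c\ge s_0$ on $T$ for some $s_0>0$. To see this, take $w\in W$ with $Q^Tw\ne0$ and test with a small multiple of $w$. Second, optimizing over the length of $w$ shows that, for $r=0$ and $s>0$,
$$c(t)\le s\iff A(t)-s^{-1}QQ^T\ \text{ is nonnegative on }W. \tag{1}$$

**Condensation.** Let the $h$ columns of $E$ be a basis of the span of the columns of $Q$ and $R^T$. Thus $h\le k+\operatorname{rank}R$. Write
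$$Q=E\hat Q,\qquad R=\hat RE^T,\qquad \hat W=\{\xi\in\mathbf R^h:\hat R\xi\le r\},$$
and define
$$\Gamma(t)[\xi]=\min\{A(t)[w]:E^Tw=\xi\},\qquad \hat c(\Gamma)=\sup_{\xi\in\hat W}\big(2|\hat Q^T\xi|-\Gamma[\xi]\big).$$
The matrix $\Gamma(t)\succeq0$ is the largest $\Gamma$ with $E\Gamma E^T\preceq A(t)$. We have $c(t)=\hat c(\Gamma(t))$, and $\hat c$ is nonincreasing in $\Gamma$.

A *contact system* is a family of constraints
$$L_j=\begin{pmatrix}\big(s-\sum_a\nu_{ja}g_{ja}\big)I_k&\hat Q^T\\ \hat Q&\Gamma+\sum_a\nu_{ja}B_{ja}\end{pmatrix}\succeq0,\qquad \nu_{ja}\ge0,\qquad j=1,\dots,J. \tag{2}$$
The data are numbers $g_{ja}\ge0$ and symmetric matrices $B_{ja}$. We require that the regions
$$C_j=\{\xi:B_{ja}[\xi]\le g_{ja}\ \text{for all }a\}$$
cover $\hat W$. The system is *exact* if, for every $(t,s)\in\mathcal E$, it can be solved for $\nu$ with $\Gamma=\Gamma(t)$.

**Proposition 2.1.** *Given an exact contact system, $(t,s)\in\mathcal E$ if and only if $t\in T$ and there are $\Gamma,\nu$ satisfying (2) and*
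$$\begin{pmatrix}\Gamma&\Gamma E^T\\E\Gamma&A(t)\end{pmatrix}\succeq0. \tag{3}$$

**Proof.** The form in (3) equals $\Gamma[\xi+E^Tw]+(A(t)-E\Gamma E^T)[w]$. So (3) says that $0\preceq\Gamma\preceq\Gamma(t)$, and necessity follows from exactness.

Conversely, evaluate $L_j$ at $(-u,\xi)$ with $|u|=1$ and $\xi\in C_j$. This gives $s-2u^T\hat Q^T\xi+\Gamma[\xi]\ge0$. Hence $c(t)\le\hat c(\Gamma)\le s$. ∎

In the next two cases, fix $(t,s)\in\mathcal E$ and put
$$\Psi(u,\xi)=s|u|^2+2u^T\hat Q^T\xi+\Gamma(t)[\xi].$$

**Case I. At most two obstacles.** The function $2|\hat Q^T\xi|-\Gamma[\xi]$ is even, so $\hat W$ may be replaced by $\hat W\cup-\hat W$. For $q\le1$ this union is $\mathbf R^h$. Then $\Psi\succeq0$, and one LMI without multipliers is exact.

For $q=2$, let $a_1^T,a_2^T$ be the rows of $\hat R$, which we may assume nonzero. Since $r\ge0$, a point lies outside $\hat W\cup-\hat W$ exactly when $|a_i^T\xi|>r_i$ for both $i$ and the two values have opposite signs. Therefore
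$$\hat W\cup-\hat W=\{(a_1^T\xi)^2\le r_1^2\}\cup\{(a_2^T\xi)^2\le r_2^2\}\cup\{-(a_1^T\xi)(a_2^T\xi)\le0\}.$$
Omit a slab with $r_i=0$, since it lies in the third set. Omit the third set if $a_2$ is a negative multiple of $a_1$. In that event it lies in a slab with $r_i>0$, which exists by strict feasibility.

Each remaining set has the form $\{B[\xi]\le g\}$, where $g|u|^2-B[\xi]$ takes a positive value. Moreover, $\Psi\ge0$ whenever $B[\xi]\le g|u|^2$. For $u\neq0$ this follows by scaling, and for $u=0$ from $\Gamma(t)\succeq0$. The S-lemma gives the multiplier in (2). We obtain an exact system with $J\le3$.

**Case II. Gapless obstacles of rank $d\le4$.** Let $q\ge1$. Modulo its lineality space, $\hat W$ is a pointed $d$-dimensional cone with at most $q$ facets. Triangulate it, so that
$$\hat W=\bigcup_{j=1}^J\{\xi:R_j\xi\ge0\},$$
where each $R_j$ has $d$ independent rows. One can take $J\le4q$. For $d=4$, Euler's formula shows that the boundary of the cross-section has a triangulation with at most $4q$ triangles, which we cone from an interior point. Smaller $d$ is immediate.

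For the $j$-th cone use the data
$$B_{j,ab}[\xi]=-(R_j\xi)_a(R_j\xi)_b,\qquad g_{j,ab}=0,\qquad a<b. \tag{4}$$
Choose coordinates $(y,z)$ for $(u,\xi)$ with $z=R_j\xi$. The form $\Psi$ is nonnegative for all $y$ and all $z\ge0$. Completing squares in $y$ writes it as a positive semidefinite form plus a copositive form in $z$. Diananda's theorem now supplies the multipliers, so the system is exact.

## 3 Plane ellipses of loads

Case III rests on the following theorem.

**Theorem 3.1.** *Let $K\subset\mathbf R^n$ be a full-dimensional polyhedral cone. Let $\mathcal G$ be a compact set of forms, each with at most two nonpositive eigenvalues. Then $K$ is a finite union of cones $\{x:R_jx\ge0\}$, with $R_j$ invertible, having the following property. Every $G\in\mathcal G$ that is nonnegative on $K$ can be written, for each $j$, as*
$$G=P+R_j^TN'R_j,\qquad P\succeq0,\quad N'\ge0\ \text{entrywise}.$$

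Certificates of this type on subdivisions are used in [9, 10]. The termination results known to us concern one strictly copositive matrix. Here a single subdivision serves the whole family, including forms with zeros on $K$. For testing an individual matrix with two negative eigenvalues, see [11].

We need a standard truncation lemma.

**Lemma 3.2.** *If $H$ is copositive and $H_{ij}>\sqrt{H_{ii}H_{jj}}$, then lowering $H_{ij}=H_{ji}$ to $\sqrt{H_{ii}H_{jj}}$ preserves copositivity.*

**Proof.** If $H_{ii}=0$, row $i$ is nonnegative before and after the change, and the claim follows. The same holds for $j$. Otherwise the new form is affine along the direction $\sqrt{H_{jj}}\,e_i-\sqrt{H_{ii}}\,e_j$. A line in this direction meets the orthant in a segment. At its endpoints $x_ix_j=0$, so there the two forms agree. ∎

Call $H$ *decomposable* on the cone generated by the columns of $V$ if $V^THV$ is a positive semidefinite matrix plus a nonnegative matrix. This property is preserved by sums. It is also preserved by pulling back along a linear map that sends one cone into the other. In particular, it does not depend on the generators and it passes to subcones.

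A *cover* of $K$ is a finite family of full-dimensional polyhedral cones with union $K$. Finitely many covers have a common refinement by simplicial cones. So Theorem 3.1 is the case $m=0$ of the next lemma.

**Lemma 3.3.** *Let $m\in\{0,1,2\}$, and let $K\subset\mathbf R^n$ be a full-dimensional polyhedral cone. Let $\mathcal G$ be a compact set of forms on $\mathbf R^n$, each with at most $2-m$ nonpositive eigenvalues. There is a cover $\{K_j\}$ of $K$ such that every form $H(y,x)$ that is nonnegative on $\mathbf R^m_+\times K$ and has $H(0,\cdot)\in\mathcal G$ is decomposable on each $\mathbf R_+^m\times K_j$.*

**Proof.** We use induction on $2n+m$. For $n=0$, Diananda's theorem applies. Let $n\ge1$. After triangulating $K$ and changing coordinates, we may assume $K=\mathbf R^n_+$.

*Normalization.* If the coefficient of some $y_i^2$ vanishes, the corresponding row of $H$ is nonnegative. Such forms are handled by deleting $y_i$ and using induction. For the other forms, scale $y$ so that these coefficients equal 1, and apply Lemma 3.2 to the entries in the first $m$ rows. It remains to treat a compact family $\mathcal H$ of copositive forms
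$$H(y,x)=C[y]-2\sum_{i=1}^m\alpha_i(x)y_i+G[x],\qquad C_{ii}=1,\quad |C_{12}|\le1,\quad G\in\mathcal G.$$

*Localization.* Fix $H^\circ\in\mathcal H$ and a nonzero $e\in K$. It suffices to find finitely many full-dimensional polyhedral subcones that contain a neighborhood of $e$ in $K$ in their union and work for all $H\in\mathcal H$ near $H^\circ$. Compactness of the unit sphere of $K$ then gives a cover that works near $H^\circ$. Compactness of $\mathcal H$ and a common refinement finish the proof.

Below, $H$ ranges over a small compact neighborhood of $H^\circ$. We write $K'$ for a polyhedral subcone that is a neighborhood of $e$ in $K$ and has generators sufficiently close to $e$.

Write $x=\tau e+x'$ with $x'\perp e$, and let $\mathcal T$ be the projection of $K$ onto $e^\perp$. Since $K$ is an orthant, there is $\kappa>0$ such that
$$x'\in\mathcal T,\quad \tau\ge\kappa|x'|\quad\Longrightarrow\quad \tau e+x'\in K. \tag{5}$$

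*Step 1: $G^\circ[e]=0$.* Then $m\le1$. We have
$$G^\circ[\tau e+x']=2\tau\mu(x')+G^\circ[x'],$$
where $\mu$ is linear and, by (5), nonnegative on $\mathcal T$.

Cover $\mathcal T$ by simplicial cones $\mathcal T_a$. On each, choose a linear form $\lambda_0\ge\kappa|x'|$ and put $\lambda=\lambda_0+\Lambda\mu$ with $\Lambda>0$. The cones $\{x'\in\mathcal T_a,\ \tau\ge\lambda(x')\}$ lie in $K$, and their union contains a neighborhood of $e$ in $K$.

Regard $y_{m+1}=\tau-\lambda(x')$ as a new $y$-variable. The new $x$-part of $H^\circ$ is
$$G^\circ[x']+2\lambda_0(x')\mu(x')+2\Lambda\mu(x')^2.$$
For large $\Lambda$ it has at least as many positive eigenvalues as $G^\circ$. If $\mu=0$, this holds because $e\in\ker G^\circ$. If $\mu\ne0$, splitting off a hyperbolic plane shows that $G^\circ$ has exactly one more positive eigenvalue than its restriction to $\ker\mu\subset e^\perp$. The term $2\Lambda\mu^2$ supplies this additional eigenvalue.

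Thus the new $x$-part has at most $1-m$ nonpositive eigenvalues, and this persists near $H^\circ$. Apply induction with $(m+1,n-1)$.

From now on, rescale $e$ so that $G^\circ[e]=1$. Put
$$\Theta(y,\tau)=H^\circ(y,\tau e),\qquad a_i=\alpha_i^\circ(e),\qquad \gamma=C^\circ_{12}.$$
The form $\Theta$ is copositive with unit diagonal, so $a_i\le1$. If $m=2$, order the variables so that $a_1\ge a_2$.

*Step 2: two direct certificates.* Suppose $\Theta$ is positive on the orthant away from zero, as it always is for $m=0$. By Diananda's theorem, $\Theta$ is a positive semidefinite matrix plus a matrix with strictly positive entries. In the generators of $\mathbf R^m_+\times K'$, the matrix of $H$ is arbitrarily close to $\Theta$ with its last row and column repeated. Hence $H$ is decomposable there.

Suppose instead that all $a_i<0$. Then $C\succeq0$, each $\alpha_i$ is nonpositive on $K'$, and $G$ is decomposable on $K'$ by the argument just given. Again $H$ is decomposable.

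*Step 3: releasing $y_1$.* Suppose that $H\ge0$ on $\mathbf R\times\mathbf R_+^{m-1}\times K'$ for all $H$ near $H^\circ$. Complete the square in $y_1$. The remainder is nonnegative on $\mathbf R_+^{m-1}\times K'$. Its $x$-part $G-\alpha_1^2$ has at most $3-m$ nonpositive eigenvalues, so induction applies with $(m-1,n)$.

The supposition holds in each of the following situations. We only need to check $y_1<0$.

(a) *$m=1$ and $a_1>0$.* Then $\alpha_1\ge0$ on $K'$, so $H\ge G\ge0$.

(b) *$m=2$, $\gamma<0$ and $a_1\ge0$.* Here $a_2<1$, since $a_1=a_2=1$ would give $\Theta(1,1,2)=2(\gamma-1)<0$. For $y_1\le0$ and $y_2,\tau\ge0$,
$$\Theta\ge y_1^2+y_2^2-2a_2y_2\tau+\tau^2.$$
The right side is positive away from zero. This strict positivity persists for nearby $H$ and for directions near $e$.

(c) *$m=2$, $\gamma\ge0$, $a_1>0$ and $a_1>\gamma a_2$.* Then $\alpha_1\ge0$ and $\alpha_1\ge C_{12}\alpha_2$ on $K'$. If $\alpha_2(x)<0$, every term of $H$ is nonnegative. If $\alpha_2(x)\ge0$, put $\eta=y_2+C_{12}y_1$ and use
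$$H(y,x)=H\big((0,\eta),x\big)+(1-C_{12}^2)y_1^2-2\big(\alpha_1(x)-C_{12}\alpha_2(x)\big)y_1.$$
The first term is nonnegative for either sign of $\eta$, and so are the other two.

*Step 4: the remaining case.* If $m=1$, Steps 2 and 3 cover everything. If $m=2$, we are left with $\gamma\ge0$ and either $a_1=0$, or $\gamma=1$ and $a_1=a_2>0$. Step 2 covers these unless
$$\Theta=(y_1+y_2-\tau)^2.$$
In this case complete the square in $\tau$:
$$H(y,\tau e+x')=G[e]\,\big(\tau-\tau_H(y,x')\big)^2+S_H(y,x').$$
We claim that $S_H\ge0$ on $\mathbf R^2_+\times\mathcal T$.

We have $\tau_{H^\circ}(y,0)=y_1+y_2$. By (5), there is therefore $\delta>0$ such that the claim holds on the part where $|x'|\le\delta(y_1+y_2)$, for all $H$ near $H^\circ$.

Since $S_{H^\circ}(y,0)=0$, we can write $S_{H^\circ}=\beta(y,x')+S_{H^\circ}(0,x')$ with $\beta$ bilinear. Letting $x'$ tend to zero along rays shows that $\beta\ge0$ on $\mathbf R^2_+\times\mathcal T$. Also $S_{H^\circ}(0,\cdot)\succ0$, because it is a Schur complement of $G^\circ\succ0$. Hence $S_{H^\circ}$ is positive on the compact set
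$$\{y\ge0,\ x'\in\mathcal T,\ |x'|=1,\ y_1+y_2\le1/\delta\}.$$
The same is true of $S_H$ for nearby $H$, which proves the claim.

Induction with $(2,n-1)$ gives a cover $\{\mathcal T_j\}$ of $\mathcal T$ for the forms $S_H$. The cones $K\cap(\mathbf Re+\mathcal T_j)$ then work for $H$. ∎

**Case III. Any number of gapless obstacles.** Here $\Gamma(t)=(E^TA(t)^{-1}E)^{-1}$ is continuous and positive definite on $T$. The set
$$\mathcal G=\{\Gamma(t)-\omega\hat Q\hat Q^T:\ t\in T,\ 0\le\omega\le1/s_0\}$$
is compact. Its members are positive definite on $\ker\hat Q^T$, which has codimension at most two.

Apply Theorem 3.1 with $K=\hat W$, and use the data (4). If $(t,s)\in\mathcal E$, then by (1) the form $\Gamma(t)-s^{-1}\hat Q\hat Q^T\in\mathcal G$ is nonnegative on $\hat W$. Its decompositions give (2) by a Schur complement. So this contact system is exact.

**Summary.** In each of Cases I–III we have reached the program
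$$(P)\qquad \min\{s:\ t\in T,\ (2),\ (3)\}.$$

## 4 From the primal to the force form and the dual

Introduce force matrices $\pi_{li}$ of size $D_l\times h$. Let $\pi$ be the matrix obtained by stacking them, and let $\Delta(t)$ be block diagonal with each $t_l$ repeated $S$ times. The force form is
$$(P^+)\qquad \min\Big\{s:\ t\in T,\ (2),\ \ \sum_{l,i}b_{li}\pi_{li}=E\Gamma,\ \ \begin{pmatrix}\Gamma&\pi^T\\ \pi&\Delta(t)\end{pmatrix}\succeq0\Big\}.$$

The dual form has an $M\times h$ matrix variable $V$, symmetric variables $\alpha,X_j$ of order $h$ and $U_j$ of order $k$, matrices $Y_j$ of size $h\times k$, and scalars $\gamma,\sigma_l^\pm\ge0$. With $F_l=[b_{l1}^TV,\dots,b_{lS}^TV]$, it reads
$$(D)\qquad\begin{aligned}
\text{minimize}\quad&-2\sum_j\operatorname{Tr}(\hat Q^TY_j)+\sum_l(\overline\rho_l\sigma_l^+-\underline\rho_l\sigma_l^-)+v\gamma\\
\text{s.t.}\quad&\begin{pmatrix}I_S\otimes\alpha&F_l^T\\F_l&(\gamma+\sigma_l^+-\sigma_l^-)I\end{pmatrix}\succeq0,\qquad \begin{pmatrix}U_j&Y_j^T\\Y_j&X_j\end{pmatrix}\succeq0,\\
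&\operatorname{Tr}(B_{ja}X_j)\le g_{ja}\operatorname{Tr}U_j,\qquad \sum_j\operatorname{Tr}U_j=1,\\
&\alpha+\sum_jX_j=E^TV+V^TE .
\end{aligned}$$

**Theorem 4.1.** *Assume S.1–S.4 and one of Cases I–III, with the contact system constructed above. The following are equivalent:*

1. *$t\in T$ and $c(t)\le s$.*
2. *$(t,s)$ extends to a feasible solution of $(P)$.*
3. *$(t,s)$ extends to a feasible solution of $(P^+)$.*

*Moreover, $(D)$ is solvable and its optimal value is $-\min_Tc$.*

**Proof.** Proposition 2.1 shows that statements 1 and 2 are equivalent.

For statements 2 and 3 we use the argument of [1, Theorem 4.1], with the variable matrix $E\Gamma$ as the load. Evaluating the last LMI of $(P^+)$ at $(\xi,\{b_{li}^Tw\})$ gives (3). Conversely, (3) implies that $A(t)Z=E\Gamma$ for some $Z$, and that $\Gamma\succeq Z^TA(t)Z$. Put $\pi_{li}=t_lb_{li}^TZ$. The equilibrium equation of $(P^+)$ holds, and the form of its last LMI at $(\xi,\{y_{li}\})$ equals
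$$(\Gamma-Z^TA(t)Z)[\xi]+\sum_{l,i}t_l[y_{li}+b_{li}^TZ\xi]\ge0.$$

The program $(P)$ is bounded below by zero. It is also strictly feasible: choose $t$ in the interior of $T$, then a small $\Gamma\succ0$, then small $\nu>0$, and finally a large $s$. So its conic dual is solvable with no duality gap.

Attach to (3) and to $L_j$ the multipliers
$$\begin{pmatrix}\alpha&-V^T\\-V&\Omega\end{pmatrix}\succeq0,\qquad \begin{pmatrix}U_j&-Y_j^T\\-Y_j&X_j\end{pmatrix}\succeq0,$$
and attach $\sigma_l^\pm,\gamma$ to the trace constraints. After changing the sign of the objective, the conic dual is $(D)$, except that its first LMIs are replaced by the first condition above together with
$$\sum_ib_{li}^T\Omega b_{li}\preceq(\gamma+\sigma_l^+-\sigma_l^-)I.$$
A suitable $\Omega$ exists exactly when $\alpha\succeq0$, $\ker\alpha\subset\ker V$, and $\Omega=V\alpha^\dagger V^T$ satisfies these inequalities. By Schur complements, this is what the first LMIs of $(D)$ express. Indeed, they force $\ker\alpha\subset\ker(b_{li}^TV)$ for all $l,i$, and hence $\ker\alpha\subset\ker V$ by S.2. ∎

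## 5 Problems without a semidefinite form

SDR sets are closed under intersections, affine images and preimages, Minkowski sums, conic hulls and closures [12]. We also use two results on the cone $\mathrm{COP}_5$ of copositive matrices of order five.

- It is not SDR (Bodirsky, Kummer and Thom [13, Corollary 3.18]).
- By Hildebrand's classification [14], each of its extreme rays has a generator with a positive semidefinite principal $3\times3$ submatrix. This is clear for the positive semidefinite rays and the rays $e_ie_j^T+e_je_i^T$. Up to permutation and positive diagonal scaling, the remaining generators have a unit-diagonal block with off-diagonal entries $-\cos a$, $\cos(a+b)$, $-\cos b$. This block is the Gram matrix of the plane unit vectors at angles $0,\ \pi+a,\ a+b$.

**Theorem 5.1.** *In each of the following classes there are data satisfying S.1–S.4 for which $\mathcal E$ is not SDR:*

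*(a) planar trusses with zero lower bounds, $k=2$ and $q=3$;*

*(b) spatial shape design with one cell, $k=2$, $q=5$ and $r=0$;*

*(c) planar trusses with positive lower bounds, $k=4$, $q=5$ and $r=0$.*

Both trusses have six nodes with distinct abscissas, joined by all fifteen bars. Node 0 is fixed and the other nodes move horizontally. Thus
$$A(t)[w]=\sum_{0\le i<j\le5}\tau_{ij}(w_i-w_j)^2,\qquad w_0=0, \tag{6}$$
where $\tau_{ij}$ is a fixed positive multiple of the volume of bar $ij$. The linear map $\tau\mapsto A$ is an isomorphism onto the symmetric matrices of order five. In each part of the proof we suppose that $\mathcal E$ is SDR.

**Proof of (b).** Take the tetrahedron with vertices $0,e_1,e_2,e_3$ and affine displacements. Fix the vertex $0$. Let $e_1$ move along the first axis, let $e_2$ move in the $(1,2)$-plane, and let $e_3$ move in the $(1,3)$-plane. The displacement gradient is triangular, so the strain determines the five displacement coordinates. Hence $A(t)=btb^T$, where $b$ is a $5\times6$ matrix of rank five.

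Let $T=\{t\succeq0:\operatorname{Tr}t\le1\}$. Then $A(T)$ contains all sufficiently small positive semidefinite matrices. Let $W=\mathbf R^5_+$, and load the vertex $e_2$ by an arbitrary force of length at most one in its plane. Number the coordinates so that $QQ^T=\Pi:=\operatorname{Diag}(0,0,0,1,1)$.

Fix a large $s$. By (1), the set $\{G\in\mathrm{COP}_5:G+\Pi/s\in A(T)\}$ is SDR. Its conic hull is
$$\{G\in\mathrm{COP}_5:\ G+\lambda\Pi\succeq0\ \text{for some }\lambda\ge0\}.$$
The closure of this cone consists of all copositive matrices whose leading $3\times3$ block is positive semidefinite, as one sees by adding $\varepsilon I$. By Hildebrand's classification, ten permuted copies of the closure sum to $\mathrm{COP}_5$. So $\mathrm{COP}_5$ is SDR, a contradiction. ∎

**Proof of (c).** In (6), choose positive lower bounds such that the design $\tau\equiv1$ is interior to $T$. Its stiffness matrix is $A^\circ=6I-\mathbf 1\mathbf 1^T$, and $((A^\circ)^{-1})_{11}=1/3$. Hence $A^\circ-3e_1e_1^T=QQ^T$ for some $Q$ of rank four. Let $W=\mathbf R^5_+$.

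By (1) with $s=1$, the conic hull $\mathcal C$ of $\{G\in\mathrm{COP}_5:G+QQ^T\in A(T)\}$ is SDR. It contains every copositive matrix near $e_1e_1^T$. Put $D=\operatorname{Diag}(1,\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ with $\varepsilon$ small. Then $D^{-1}\mathcal CD^{-1}\subset\mathrm{COP}_5$ contains every copositive $G$ with $|G_{ij}|\le G_{11}$ for all $i,j$.

By Lemma 3.2, five permuted copies of this cone, together with the nonnegative matrices, sum to $\mathrm{COP}_5$. This is again a contradiction. ∎

Part (a) needs a different obstruction. We follow Scheiderer's strategy [15] of turning a representation into sums of squares and passing to lowest-order terms. For a finite-dimensional space $\mathcal V$ of functions, let $\Sigma(\mathcal V)$ be the cone of sums of squares of its elements.

**Lemma 5.2.** *Let vectors of functions $\phi^{(n)}$ converge pointwise to a vector $\phi$ with linearly independent components. If $Z_n\succeq0$ and $Z_n[\phi^{(n)}]\to F$ pointwise, then $F=Z[\phi]$ for some $Z\succeq0$. In particular, $\Sigma(\mathcal V)$ is closed under pointwise limits.*

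**Proof.** Choose finitely many points over which $\sum\phi\phi^T\succ0$. Summing $Z_n[\phi^{(n)}]$ over these points bounds $\operatorname{Tr}Z_n$. Pass to a convergent subsequence. ∎

We also use the Newton–Puiseux theorem with parameters (see [16]). Let $X\subset\mathbf R^n$ be open and semialgebraic, and let $\phi$ be semialgebraic on $X\times(0,1)$. There are a dense open semialgebraic set $X'\subset X$ and integers $d,j_0$ such that, near $X'\times\{0\}$ and for $z>0$,
$$\phi(x,z)=\sum_{j\ge j_0}\phi_j(x)z^{j/d}. \tag{7}$$
Here $z^{-j_0/d}\phi$ is analytic in $(x,z^{1/d})$, and the $\phi_j$ are semialgebraic.

To recall why, note that $\phi$ is a root of a squarefree polynomial with coefficients polynomial in $(x,z)$. Discard the $x$ at which the lowest $z$-coefficient of its discriminant or of its leading coefficient vanishes. Discard also the limits at $z=0$ of discontinuities of $\phi$. Near any remaining point, the roots form an unramified covering of a polydisc times a punctured disc, which gives (7).

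**Proof of (a).** In (6), write $w=(x_1,x_2,x_3,p,z)$ and impose the three obstacles
$$0\le p\le1,\qquad z\ge0.$$
Choose $T$ to contain all designs with $0\le\tau_{ij}\le2$. Let $n_1,n_2,n_3\in\mathbf R^2$ have length 4 and mutual angles $120^\circ$. Their triangle contains the disc of radius 2. Put $x(u)=(n_i^Tu)_{i=1}^3$ and $Qu=(x(u),0,0)$. Then $|x(u)|^2=24$ for $|u|=1$.

For $t\in T$, the condition $(t,s)\in\mathcal E$ says that
$$\Phi_{t,s}(u,w)=s-2x(u)^Tx+A(t)[w]\ge0\qquad(|u|=1,\ w\in W).$$
Let $\mathcal O$ be the set of triples $(u,p,z)$ with $|u|=1$, $0<p<1$ and $z>0$. We restrict $\Phi_{t,s}$ to $\mathcal O$ by setting $x=x(u)$.

*Step 1: a fixed space of functions.* There is a finite-dimensional space $\mathcal V$ of semialgebraic functions on $\mathcal O$ such that $\Phi_{t,s}\in\Sigma(\mathcal V)$ for all $(t,s)\in\mathcal E$.

This is the factorization argument of [17]. Restrict the representing LMI to the affine hull of its solution set and remove its common kernel. We obtain a strictly feasible LMI $L(\zeta)\succeq0$, with $(t,s)$ affine in $\zeta$. For each $o\in\mathcal O$, semidefinite duality gives
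$$\Phi_{t,s}(o)=\operatorname{Tr}\big(B(o)L(\zeta)\big)+\beta(o),\qquad B(o)\succeq0,\quad\beta(o)\ge0,$$
identically in $\zeta$. Choose $B$ and $\beta$ semialgebraically. Then take $\mathcal V$ to be the span of $\sqrt\beta$ and the entries of $B^{1/2}$.

*Step 2: soft bars.* Let $\lambda,\mu\ge0$ and $|n|,|n'|\le2$, and let $B$ be a binary form. We claim that
$$G=B[u]+\lambda(p-n^Tu)^2+\mu(z-n'^Tu)^2 \tag{8}$$
belongs to $\Sigma(\mathcal V)$ whenever it is nonnegative on the closure of $\mathcal O$.

Write $n=\sum a_in_i$ and $n'=\sum a_i'n_i$ as convex combinations. The three squares $(n_i^Tu)^2$ span the binary forms. So there are real $\beta_i$ such that
$$\tilde G(x,p,z)=\sum_i\beta_ix_i^2+\lambda\sum_ia_i(p-x_i)^2+\mu\sum_ia_i'(z-x_i)^2$$
equals $G$ at $x=x(u)$. For small $\kappa>0$, the form $|x|^2+\kappa\tilde G$ equals $A(t)$ for some $t\in T$. With $\eta>0$ and $s=24+\kappa\eta$,
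$$\Phi_{t,s}=|x-x(u)|^2+\kappa(\tilde G+\eta).$$

The minimum of $\tilde G$ over admissible $p,z$ is continuous in $x$. It is bounded below by $-\text{const}\cdot|x|^2$, and it is nonnegative on the compact curve $\{x(u)\}$. So for small $\kappa$, the second term is nonnegative near this curve and the first term dominates elsewhere. Thus $(t,s)\in\mathcal E$, and $G+\eta\in\Sigma(\mathcal V)$. Letting $\eta\to0$ proves the claim.

*Step 3: a nonnegative polynomial.* Consider
$$F(\theta,\rho,\zeta)=2(\theta^2-6-\rho)^2+27(\zeta-\theta)^2+3\theta^2+20\theta-60.$$
Its minimum over $\rho,\zeta\ge0$ is as follows.

| Range of $\theta$ | Minimum |
|---|---|
| $\theta\le-\sqrt6$ | $30\theta^2+20\theta-60$ |
| $-\sqrt6\le\theta\le0$ | $(\theta+1)^2(2\theta^2-4\theta+12)$ |
| $0\le\theta\le\sqrt6$ | $(\theta-2)^2(2\theta^2+8\theta+3)$ |
| $\theta\ge\sqrt6$ | $3\theta^2+20\theta-60$ |

Each expression is nonnegative on its range. Also,
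$$F(2,0,2)=F(-1,0,0)=0,\qquad F(2,0,0)=108,\qquad F(-1,0,2)=216. \tag{9}$$

Fix an angle $\varphi_0$ and $\eta>0$. Write $u=(\cos(\varphi_0+\vartheta),\sin(\varphi_0+\vartheta))$ and $\sigma=\sin\vartheta/(\sqrt2\,\varepsilon)$. Define
$$G_{\varepsilon,\delta}=2\varepsilon^{-4}\big(p-(1+6\varepsilon^2)\cos\vartheta\big)^2+27(z/\delta-\sigma)^2+3\sigma^2+20\sigma\cos\vartheta-60+\eta.$$
For small $\varepsilon$ and $0<\delta\le\varepsilon$, this has the form (8) on the circle $|u|=1$. Under the substitution
$$\vartheta=\sqrt2\,\varepsilon\theta,\qquad p=1-\varepsilon^2\rho,\qquad z=\delta\zeta, \tag{10}$$
it is independent of $\delta$ and tends to $F+\eta$ as $\varepsilon\to0$.

For small $\varepsilon$ it is also nonnegative on the closure of $\mathcal O$. There are three ranges to check:

- If $|\sigma|\ge10$, then $3\sigma^2-20|\sigma|-60>0$.
- If $|\sigma|\le10$ and $\cos\vartheta<0$, the first term dominates, because $p\ge0$.
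- Otherwise $\theta$ is bounded. The minimum over $p\le1$ and $z\ge0$ then converges uniformly to the tabulated minimum plus $\eta$.

By Step 2, $G_{\varepsilon,\delta}\in\Sigma(\mathcal V)$.

*Step 4: two limits.* Expand the elements of $\mathcal V$ in $z$ by (7), using a rational coordinate on the circle. The expansions hold over a dense open set $X'$ of pairs $(u,p)$.

Filter $\mathcal V$ by the order in $z$ and choose a basis adapted to this filtration. The basis elements with nonzero series have linearly independent lowest terms $\psi_i(u,p)z^{m_i}$. The others vanish at each point $(u,p,\delta\zeta)$ once $\delta$ is small. Divide the former by $\delta^{m_i}$ and let $\delta\to0$. Lemma 5.2 gives
$$G_{\varepsilon,1}(u,p,\zeta)\in\Sigma\big(\operatorname{span}\{\psi_i(u,p)\zeta^{m_i}\}\big)\quad\text{on }X'\times(0,\infty).$$
This space is independent of $\varphi_0$, $\eta$ and $\varepsilon$.

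The complement of $X'$ has dimension at most one, so it accumulates at only finitely many points with $p=1$. Apply (7) to the $\psi_i$ in the variable $1-p$. We can then choose $\varphi_0$ so that all points with $\vartheta$ and $1-p>0$ small lie in $X'$, and there each $\psi_i$ is a convergent series in $\vartheta$ and $(1-p)^{1/d}$, divided by a power of $1-p$.

Give $\vartheta$ weight 1 and $1-p$ weight 2. Choose a basis of $\operatorname{span}\{\psi_i\}$ whose nonzero series have independent lowest-weight parts. After (10) and division by suitable powers of $\varepsilon$, these series converge to independent polynomials in $\theta$ and $\rho^{\pm1/d}$. Their products with the distinct powers $\zeta^{m_i}$ are also independent.

Apply Lemma 5.2 as $\varepsilon\to0$, and again as $\eta\to0$. After enlarging $d$, we obtain
$$F=|g|^2\qquad(\theta\in\mathbf R,\ \rho,\zeta>0),$$
where $g$ is a vector of polynomials in $\theta$, $\rho^{\pm1/d}$ and $\zeta^{\pm1/d}$.

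*Step 5: the contradiction.* The exponents of $g$ lie in half the Newton polytope of $F$ [18]. So each monomial $\theta^i\rho^j\zeta^l$ of $g$ has $i,j,l\ge0$ and $i/2+j+l\le1$. Therefore
$$g=g_0(\rho,\zeta)+\theta g_1(\rho,\zeta)+\theta^2g_2,$$
with $g_2$ constant.

At $\theta=\pm\sqrt\rho$ we have $F\le\text{const}\cdot(1+\rho+\zeta^2)$. Subtracting the two values of $g$ gives
$$\sqrt\rho\,|g_1(\rho,\zeta)|\le\text{const}\cdot(1+\sqrt\rho+\zeta).$$
Hence $g_1(\rho,a\sqrt\rho)$ stays bounded as $\rho\to\infty$, for every $a>0$. Its exponents are nonnegative, so $g_1$ is constant.

At $\rho=0$, the vector $g$ is thus a function of $\zeta$ plus a function of $\theta$. It follows that
$$g(2,0,0)+g(-1,0,2)=g(2,0,2)+g(-1,0,0)=0.$$
This forces $F(2,0,0)=F(-1,0,2)$, contradicting (9). ∎

**Corollary 5.3.** *Fix $k\ge1$ and $q\ge0$.*

1. *The set $\mathcal E$ is SDR for all data satisfying S.1–S.4 if and only if $k=1$ or $q\le2$.*
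2. *It is SDR for all such data with $r=0$ if and only if $k=1$ or $q\le4$.*

**Proof.** Sufficiency follows from Theorem 4.1 and, for $k=1$, from [1].

For necessity, enlarge examples (a) and (b) by new roller nodes. Join each to the fixed node by its own bar. Fix the new bar volumes at positive values by taking a section of the epigraph, and increase $v$ by their sum. An unloaded new node with a gapless obstacle increases $q$ and leaves $c$ unchanged.

To increase $k$, let each new axis of the ellipsoid apply a small force to a new unobstructed node. Let $c'$ be the worst-case compliance of these nodes alone, and make the forces so small that $2c'\le s_0$. Scaling the old loads by $a\in[0,1]$ gives compliance at most $a\,c(t)$. Since
$$a\,c(t)+(1-a^2)c'\le c(t),$$
the worst-case compliance is unchanged. So the old set $\mathcal E$ is a section of the new one. ∎

## 6 Computational issues

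**Sizes.** In Cases I and II the forms are explicit and have polynomial size.

| Case | Order $h$ of $\Gamma$ | Number $J$ of contact LMIs | Multipliers per LMI |
|---|---|---|---|
| I | $\le k+2$ | $\le3$ | $\le1$ |
| II | $\le k+4$ | $\le4q$ | $\le6$ |

Each contact LMI has order $k+h$, independent of $M$ and $N$. If $\underline\rho_l=0$ and $\overline\rho_l>v$, the variables $\sigma_l^\pm$ can be dropped. Then $(D)$ has $Mh+O(J(k+h)^2)$ variables, and its $N$ element LMIs have orders $Sh+D_l$. Apart from the contact LMIs, these are the sizes of the obstacle-free dual in [1], with $k$ replaced by $h$.

Case III is an existence theorem. Its subdivision comes from compactness, and we have no bound on $J$. An efficient general construction should not be expected, since deciding copositivity is already co-NP-complete for matrices with two negative eigenvalues [19].

**What remains open.** Suppose that all admissible stiffness matrices are positive definite and that the number of gapless obstacles is unrestricted. Then $\mathcal E$ is always SDR for $k\le2$, and it can fail to be SDR for $k=4$. We have not decided $k=3$. Nor have we decided whether Case III extends to obstacles with gaps.

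Finally, Theorem 5.1 concerns exact representations of $\mathcal E$ in the variables $(t,s)$. It does not exclude semidefinite approximations.
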